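\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cc}{\mathrm{c}}

\title{Adaptive Sample Sharing as a Single Agent Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherkaoui, Barlier and Colin bound the regret of their Bandit Adaptive Sample Sharing (BASS) algorithm, during its collaboration phase, by an uncertainty term plus a bias term.
Their proof reopens the optimistic regret analysis and carries a separation test and a second confidence ellipsoid through every round.
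This paper deduces the bound from the ordinary single agent guarantee, using an identity, one scalar supermartingale and a single call to the test.
The reduction holds for every arm selection policy.
It returns the original inequality with the original constants at all horizons, and it divides the contribution of the test threshold by a factor of order $\sqrt{d\log(1+T/d)}$.
The original statement specifies no probability and is false at level $1-\delta$.
We prove it with failure probability $2\delta e^{O(L^2/R^2)}$, where $L$ bounds the parameters and $R$ is the noise level, and show that an exponential factor cannot be avoided.
\end{abstract}

\section{Introduction}

In a linear bandit, the mean reward of an arm $x\in\mathbb{R}^d$ is its inner product with an unknown parameter. Two agents who face such problems can pool their observations. Pooling halves the noise variance, but steers both agents toward the average of their parameters.

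The BASS algorithm of \citet{CBC}, whose paper we call the \emph{source}, pools observations until the two local estimates are far apart in the Mahalanobis distance of the design. The source quantifies the resulting trade-off in its theorem \emph{Individual Regret During the Collaboration Phase} (Section~6.2). That theorem is our target. We also recover the one round form of the trade-off (Lemma~5.1 of the source) and its network form.

This paper separates the choice of the arms from the decision to share. The arms are chosen by one fictitious agent, who sees the averaged rewards. Beyond that agent's regret and the bias term, a real agent pays only a fixed linear function of the arms pulled. The design matrix records all these arms, so \emph{the last test that was passed controls the whole sum}.

Section~\ref{sec:related} reviews earlier work and lists our contributions, and Section~\ref{sec:prelim} gives the identity behind the proof. Section~\ref{sec:single} states the single agent bound and Section~\ref{sec:sharing} the reduction. Section~\ref{sec:bass} combines them. All proofs are in the appendices.

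\section{Related Work}
\label{sec:related}

\paragraph{Sharing until a test fails}
\citet{Gentile} disconnect two agents when their estimates are far apart in Euclidean distance. \citet{LWW} base the decision on a homogeneity test between two regression samples. The source tests whether two confidence ellipsoids meet, and needs no cluster structure. At each round, its proof compares the optimistic parameter with the pooled estimate, the pooled estimate with the local one, and the local one with the truth.

We know of no other proof of the theorem. This one is tied to the optimistic policy, and it charges the test threshold again at every round.

\paragraph{The averaged agent}
Running one bandit algorithm on averaged rewards is a known device. It is explicit in \citet{Ghosh}, and Section~3.2 of the source notes that the merged estimator targets the mean parameter.

The phase lengths of \citet{Ghosh} are fixed in advance. Here the data end the phase, and we use the stopping test to pass from the averaged agent to an individual one.

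\paragraph{Single agent analysis}
Lemma~\ref{lem:single} is the classical argument of \citet{Dani} and \citet{AY}, and we claim no new idea for it. Its confidence bound uses the likelihood mixture of \citet{Flynn} and \citet{Kirschner}. The scalar supermartingale in Proposition~\ref{prop:reduction} is the sub-Gaussian version of the likelihood ratio of \citet{Wald}.

The source imports its confidence bound and its potential estimate from \citet{AY}. We prove both, in order to check the constants.

\subsection{Our contributions}

\begin{enumerate}
\item \emph{A Reduction to One Agent}: The collaborative part of the proof uses no confidence ellipsoid, no optimism and no determinant (Proposition~\ref{prop:reduction}).
\item \emph{The Original Bound and a Sharper One}: We obtain the inequality of the source for every dimension, threshold and horizon. On the way, the threshold leaves the leading term (Theorem~\ref{th:main}).
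\item \emph{A Valid Confidence Level}: We supply the probability with which the inequality holds, and show that its form is necessary (Proposition~\ref{prop:necessary}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\|x\|$ for the Euclidean norm. Fix $R,L>0$ and $\delta\in(0,1)$. For a sequence of arms $x_1,x_2,\dots$ and an integer $m\ge1$, set
\begin{gather*}
A_t=I+\sum_{s\le t}x_sx_s^\top,\qquad
\beta(\delta,A)=R\sqrt{2\log\tfrac1\delta+\log\det A},\qquad
\beta_t=\beta(\delta,A_t),\\
\Lambda_T=d\log\Big(1+\frac Td\Big),\qquad
\rho_m=\sqrt{1+\frac{d\log m}{2\log(1/\delta)}}.
\end{gather*}
The sequence $\beta_t$ is nondecreasing. Since $\beta(\delta,mA_t)^2=\beta_t^2+R^2d\log m$, we have
\begin{equation}
\label{eq:ratio}
\beta_t\le\beta(\delta,mA_t)\le\rho_m\beta_t .
\end{equation}

Given a filtration $(\F_t)$, an adapted sequence $(\eta_t)$ is \emph{$\sigma$-sub-Gaussian} if $\mathbb{E}[e^{\lambda\eta_t}\mid\F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The only probabilistic result we quote is the inequality of \citet{Ville}: if $(M_t)$ is a nonnegative supermartingale with $M_0=1$ and $\varepsilon>0$, then $\sup_tM_t\le1/\varepsilon$ with probability at least $1-\varepsilon$.

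\subsection{A two agent identity}

Let agents $i$ and $j$ have parameters $\theta_i^*,\theta_j^*$ and best arms $x_i^*,x_j^*$, and let them pull the same arms $x_1,\dots,x_T$. Put
\[
\theta_\cc^*=\tfrac12(\theta_i^*+\theta_j^*),\qquad \Delta=\tfrac12(\theta_i^*-\theta_j^*),
\]
and let $x_\cc^*$ be a best arm for $\theta_\cc^*$. For $k\in\{i,j,\cc\}$, the regrets are $r_{k,t}=\theta_k^{*\top}(x_k^*-x_t)$ and $\Reg_{k,T}=\sum_{t\le T}r_{k,t}$. Substituting $\theta_i^*=\theta_\cc^*+\Delta$ gives
\begin{equation}
\label{eq:identity}
\Reg_{i,T}
=\underbrace{\sum_{t\le T}\theta_\cc^{*\top}(x_i^*-x_t)}_{\le\,\Reg_{\cc,T}}
\;+\;T\Delta^\top x_i^*\;-\;\sum_{t\le T}\Delta^\top x_t .
\end{equation}
The first term is at most the regret of a single agent. The second is exactly the bias term of the source. Only the third requires an argument about collaboration.

\section{Single agent regret}
\label{sec:single}

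At round $t$, an agent pulls an $\F_{t-1}$-measurable arm $x_t$ from a finite set $\X\subset\mathbb{R}^d$ and observes $y_t=\theta^{*\top}x_t+\eta_t$. Its regrets are denoted $r_t$ and $\Reg_T$.

\begin{assumption}[Norm Bounds]
\label{as:norms}
Arms have norm at most $1$, and bandit parameters have norm at most $L$.
\end{assumption}

With $\hat\theta_t=A_t^{-1}\sum_{s\le t}y_sx_s$, the optimistic (OFUL) rule for the ellipsoid $\{\theta:\|\theta-\hat\theta_t\|_{mA_t}\le\beta(\delta,mA_t)\}$ is
\begin{equation}
\label{eq:rule}
x_{t+1}\in\argmax_{x\in\X}U_t(x),\qquad
U_t(x)=\hat\theta_t^\top x+\alpha_t\|x\|_{A_t^{-1}},\qquad
\alpha_t=\frac{\beta(\delta,mA_t)}{\sqrt m}.
\end{equation}

\begin{lemma}[Regret of One Agent]
\label{lem:single}
Let Assumption~\ref{as:norms} hold, let the noise be $R/\sqrt m$-sub-Gaussian, and let the arms follow~\eqref{eq:rule} up to a stopping time $\tau\le\infty$. With probability at least $1-\delta e^{5mL^2/(2R^2)}$, for all integers $1\le t,T\le\tau$,
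\[
r_t\le\Big(\alpha_{t-1}+\frac{\beta_{t-1}}{\sqrt m}\Big)\|x_t\|_{A_t^{-1}},
\qquad
\Reg_T\le\frac{1+\rho_m}{\sqrt m}\,\beta_T\sqrt{T\Lambda_T}.
\]
\end{lemma}

\section{Sample sharing under any policy}
\label{sec:sharing}

\subsection{Collaborative setting}

A fixed group of $m$ agents pulls a common $\F_{t-1}$-measurable arm $x_t$ at each round, up to a stopping time $\tau\le\infty$. Agent $k$ observes $y_{k,t}=\theta_k^{*\top}x_t+\eta_{k,t}$ and keeps the local estimate $\hat\theta_{k,t}=A_t^{-1}\sum_{s\le t}y_{k,s}x_s$.

\begin{assumption}[Noise]
\label{as:noise}
Each sequence $(\eta_{k,t})_t$ is $R$-sub-Gaussian. The noises of different agents at round $t$ are independent given $\F_{t-1}$.
\end{assumption}

The source uses this independence implicitly, when it divides the noise level of two merged samples by $\sqrt2$. The \emph{averaged agent}, indexed by $\cc$, observes the mean of the $m$ rewards. Its parameter $\theta_\cc^*$ is the mean of the $\theta_k^*$, so it has norm at most $L$. Its estimate is the mean of the local estimates, and its noise is $R/\sqrt m$-sub-Gaussian.

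\subsection{Using the separation test once}

For two agents, the test statistic is $H_t=\|\hat\theta_{i,t}-\hat\theta_{j,t}\|_{A_t}$. Note that $H_0=0$.

\begin{proposition}[Reduction to the Averaged Agent]
\label{prop:reduction}
Let $m=2$ and $\varepsilon\in(0,1)$, and let Assumptions~\ref{as:norms} and~\ref{as:noise} hold. However the common arms are chosen, with probability at least $1-\varepsilon$, for all integers $1\le T\le\tau$,
\[
\Reg_{i,T}\le\Reg_{\cc,T}
+\sqrt T\Big(H_{T-1}+\sqrt{L^2+R^2\log(1/\varepsilon)}\Big)
+\frac T2(\theta_i^*-\theta_j^*)^\top x_i^* .
\]
\end{proposition}

\section{Application to the BASS algorithm}
\label{sec:bass}

\subsection{Description of the algorithm}

We consider BASS for two agents in the form analysed by the source. It takes $\delta$ and a threshold $\gamma>0$ as inputs. Both agents pull the arm given by~\eqref{eq:rule} for the averaged agent, with $m=2$, up to and including the \emph{separation time}
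\[
T_s=\inf\{t\ge1: H_t>\gamma\beta_t\}.
\]
This is the ellipsoid test of the source for equal design matrices, as used in its proof. The pseudo-code of the source has a freely tuned exploration bonus, which appears neither in its theorem nor in the proof. Proposition~\ref{prop:reduction} covers that variant as well.

\subsection{Theoretical analysis}

\paragraph{Individual regret}
The constants of the source are
\[
\mu=\frac12+\frac\gamma4+\frac{\rho_2}{2\sqrt2},\qquad
\nu_T=2\beta_T\sqrt{T\Lambda_T}.
\]

\begin{theorem}[Individual Regret Before Separation]
\label{th:main}
Let Assumptions~\ref{as:norms} and~\ref{as:noise} hold. Set $\kappa=5$ if $d\ge2$ and $\kappa=50$ if $d=1$. With probability at least $1-2\delta e^{\kappa L^2/R^2}$, for all integers $1\le T\le T_s$, BASS satisfies both
\begin{align}
\Reg_{i,T}&\le\frac{1+\rho_2}{\sqrt2}\,\beta_T\sqrt{T\Lambda_T}
+\Big(\gamma+\frac1{\sqrt2}\Big)\beta_T\sqrt T
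+\frac T2(\theta_i^*-\theta_j^*)^\top x_i^*,
\label{eq:sharp}\\
\Reg_{i,T}&\le\mu\,\nu_T+\frac T2(\theta_i^*-\theta_j^*)^\top x_i^* .
\label{eq:source}
\end{align}
\end{theorem}

At $T=T_s$, inequality~\eqref{eq:source} is the bound of the source.

\paragraph{Instantaneous and network regret}
The two companion bounds follow from the same single agent lemma.

\begin{corollary}[One Round and Network Bounds]
\label{cor:others}
Let Assumptions~\ref{as:norms} and~\ref{as:noise} hold, and let a fixed group of $m$ agents follow~\eqref{eq:rule} for its averaged agent up to time $\tau$. With probability at least $1-\delta e^{5mL^2/(2R^2)}$, for all integers $1\le t,T\le\tau$:
\begin{enumerate}
\item[(i)] every agent $i$ of the group satisfies
\[
r_{i,t}\le\frac{2\beta(\delta,mA_{t-1})}{\sqrt m}\|x_t\|_{A_t^{-1}}+\frac2m\sum_k\|\theta_i^*-\theta_k^*\|;
\]
\item[(ii)] if $m=2$, then
\[
\frac{\Reg_{i,T}+\Reg_{j,T}}2\le\frac{\rho_2}{\sqrt2}\,\nu_T+\frac T4(\theta_i^*-\theta_j^*)^\top(x_i^*-x_j^*).
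\]
\end{enumerate}
\end{corollary}

Since $I\preceq A_{t-1}\preceq A_t$, part (i) implies the inequalities of Lemma~5.1 of the source for such a group, whether the design matrix there is read before or after the pull. The local strategy is the case $m=1$. Part (ii) is the network bound of the source.

\paragraph{Confidence level}
The source states~\eqref{eq:source} without a probability. Its proof relies on two confidence ellipsoids, each asserted at level $1-\delta$. However, its radius omits the additive term $L$ in Theorem~2 of \citet{AY}, and the omission matters.

\begin{proposition}[Necessity of the Exponential Factor]
\label{prop:necessary}
Let $\delta\le2^{-d}$ and $L^2\ge12(1+\gamma)^2R^2\log(1/\delta)$, and let ties in~\eqref{eq:rule} be broken deterministically. There is an instance satisfying both assumptions on which, with probability one, $T_s=1$ and~\eqref{eq:source} fails at $T=1$.
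\end{proposition}

Thus a failure probability of the form $\delta F(L/R)$ requires $F(z)\ge e^{z^2/(12(1+\gamma)^2)}$ for large $z$. We have not optimized the constant $\kappa$. To reach a prescribed confidence $1-\varepsilon$, run BASS with $\delta=\frac\varepsilon2e^{-\kappa L^2/R^2}$. Compared with $\delta=\varepsilon$, this adds the constant $2\kappa L^2+2R^2\log2$ to $\beta_t^2$, which plays the role of the omitted term.

\paragraph{Discussion}
Table~\ref{tab:compare} compares the two proofs. The difference also shows in the bounds. In~\eqref{eq:source}, the coefficient $\mu$ exceeds $1$ at $\gamma=2$, the value used in the experiments of the source. In~\eqref{eq:sharp}, the coefficient of $\nu_T$ is
\[
\frac{1+\rho_2}{2\sqrt2}+\frac{\gamma+1/\sqrt2}{2\sqrt{\Lambda_T}}.
\]
If $\rho_2<2\sqrt2-1$, this is below $1$ for any fixed $\gamma$ once $\Lambda_T$ is large.

\begin{table}[ht]
\centering
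\begin{tabular}{lll}
\toprule
 & Source & This paper\\
\midrule
Confidence ellipsoids & pooled and local & pooled only\\
Separation test invoked & at every round & once\\
Potential estimate applied to & pooled, local and test terms & pooled term only\\
Optimistic analysis & redone for each of three bounds & done once, for one agent\\
Collaborative step valid for & the optimistic rule & every policy\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

We do not treat the separation time estimates of the source, nor its extension to clustered agents. The latter cannot hold as printed (Appendix~\ref{app:limits}).

\section{Conclusion}

Before they separate, two BASS agents act as a single agent with half the noise variance. The individual regret bound follows from that agent's guarantee and from the last test passed. An extension to many agents with overlapping neighborhoods would need a further idea, since neighbors then stop pulling the same arms.

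\begin{thebibliography}{10}

\bibitem[Abbasi-Yadkori et~al.(2011)]{AY}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Cherkaoui et~al.(2025)]{CBC}
H.~Cherkaoui, M.~Barlier and I.~Colin.
Adaptive sample sharing for multi agent linear bandits. \emph{ICML}, 2025. arXiv:2309.08710.

\bibitem[Dani et~al.(2008)]{Dani}
V.~Dani, T.~Hayes and S.~Kakade.
Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem[Flynn et~al.(2023)]{Flynn}
H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. \emph{NeurIPS}, 2023.

\bibitem[Gentile et~al.(2014)]{Gentile}
C.~Gentile, S.~Li and G.~Zappella.
Online clustering of bandits. \emph{ICML}, 2014. arXiv:1401.8257.

\bibitem[Ghosh et~al.(2021)]{Ghosh}
A.~Ghosh, A.~Sankararaman and K.~Ramchandran.
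Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.

\bibitem[Kirschner et~al.(2025)]{Kirschner}
J.~Kirschner, A.~Krause, M.~Meziu and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Li et~al.(2020)]{LWW}
C.~Li, Q.~Wu and H.~Wang.
Unifying clustered and non-stationary bandits. arXiv:2009.02463, 2020.

\bibitem[Ville(1939)]{Ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{Wald}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16:117--186, 1945.

\end{thebibliography}

\appendix

\section{Appendix: Regret of one agent}

Here and in Appendix~\ref{app:reduction}, we set $x_t=0$ for $t>\tau$. The arm $x_t$ remains $\F_{t-1}$-measurable, and nothing changes up to time $\tau$.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
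\emph{Confidence.} Let $\sigma^2=R^2/m$, $S_t=\sum_{s\le t}\eta_sx_s$ and $e_t=\hat\theta_t-\theta^*$, so that $A_te_t=S_t-\theta^*$. For each $u\in\mathbb{R}^d$, sub-Gaussianity makes
\[
\exp\Big(\frac{2u^\top S_t-\|u\|_{A_t-I}^2}{2\sigma^2}\Big)
\]
a supermartingale started at $1$. By Tonelli's theorem, so is its average $M_t$ over $u\sim\mathcal N(-\theta^*,\sigma^2I)$. Completing the square,
\[
2u^\top S_t-\|u\|_{A_t-I}^2-\|u+\theta^*\|^2=\|e_t\|_{A_t}^2-\|\theta^*\|^2-\|u-e_t\|_{A_t}^2 ,
\]
and therefore
\[
M_t=(\det A_t)^{-1/2}\exp\Big(\frac{\|e_t\|_{A_t}^2-\|\theta^*\|^2}{2\sigma^2}\Big).
\]
Ville's inequality with $\varepsilon=\delta e^{5L^2/(2\sigma^2)}$ gives, with the stated probability,
\begin{equation}
\label{eq:conf}
\|e_t\|_{A_t}^2+4L^2\le\beta_t^2/m\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Optimism.} Fix $1\le t\le\tau$, and write $\alpha=\alpha_{t-1}$, $b=\|e_{t-1}\|_{A_{t-1}}$ and $w=\|x_t\|_{A_{t-1}^{-1}}$. By~\eqref{eq:ratio} and~\eqref{eq:conf}, $b\le\alpha$. Hence a best arm $x^*$ satisfies
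\[
\theta^{*\top}x^*\le U_{t-1}(x^*)\le U_{t-1}(x_t)\le\theta^{*\top}x_t+(\alpha+b)w .
\]
So $0\le r_t\le(\alpha+b)w$, and also $r_t\le2L$. Using~\eqref{eq:conf} again,
\[
r_t^2(1+w^2)\le\big((\alpha+b)^2+4L^2\big)w^2\le\big(\alpha+\beta_{t-1}/\sqrt m\big)^2w^2 .
\]
This is the first claim, since $w^2/(1+w^2)=\|x_t\|_{A_t^{-1}}^2$ by the Sherman--Morrison formula.

\emph{Summation.} We have $w^2/(1+w^2)\le\log(1+w^2)=\log(\det A_t/\det A_{t-1})$. Therefore
\[
\sum_{t\le T}\|x_t\|_{A_t^{-1}}^2\le\log\det A_T\le d\log\frac{\operatorname{tr}A_T}{d}\le\Lambda_T .
\]
The second claim follows from the Cauchy--Schwarz inequality and~\eqref{eq:ratio}.
\end{proof}

\section{Appendix: Reduction to the averaged agent}
\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $a_t=\Delta^\top x_t$ and $D_t=\|\Delta\|_{A_t}$, so that $D_t^2=\|\Delta\|^2+\sum_{s\le t}a_s^2$. Because $a_T^2\le\|\Delta\|^2$, the Cauchy--Schwarz inequality gives
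\begin{equation}
\label{eq:cs}
\Big|\sum_{t\le T}a_t\Big|\le\sqrt T\,D_{T-1}.
\end{equation}

It remains to compare $D_t$ with $H_t$. The noise $\xi_t=\eta_{i,t}-\eta_{j,t}$ is $\sqrt2R$-sub-Gaussian, so
\[
\exp\Big(-\frac1{R^2}\sum_{s\le t}(a_s\xi_s+a_s^2)\Big)
\]
is a supermartingale started at $1$. Substitute $\xi_s=y_{i,s}-y_{j,s}-2a_s$ and apply Ville's inequality. With probability at least $1-\varepsilon$, for all $t\ge0$,
\[
\sum_{s\le t}a_s^2-R^2\log\frac1\varepsilon
\;\le\;\sum_{s\le t}a_s(y_{i,s}-y_{j,s})
\;=\;\Delta^\top A_t(\hat\theta_{i,t}-\hat\theta_{j,t})
\;\le\;D_tH_t .
\]
With $B=\sqrt{L^2+R^2\log(1/\varepsilon)}$ and $\|\Delta\|\le L$, this yields $D_t^2\le D_tH_t+B^2$, hence $D_t\le H_t+B$. Insert this bound in~\eqref{eq:cs}, and then in~\eqref{eq:identity}.
\end{proof}

\section{Appendix: Regret bounds for BASS}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $2\delta e^{\kappa L^2/R^2}<1$. Apply Lemma~\ref{lem:single} to the averaged agent, with $m=2$ and $\tau=T_s$. Apply Proposition~\ref{prop:reduction} with $\varepsilon=\delta e^{L^2/R^2}$, for which $L^2+R^2\log(1/\varepsilon)=\beta_0^2/2$. The two failure probabilities add up to at most $2\delta e^{5L^2/R^2}$. For $T\le T_s$ we have $H_{T-1}\le\gamma\beta_{T-1}$, and~\eqref{eq:sharp} follows.

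To obtain~\eqref{eq:source} we only compare constants. Recall that $\mu\nu_T=(1+\frac\gamma2+\frac{\rho_2}{\sqrt2})\beta_T\sqrt{T\Lambda_T}$.

If $\Lambda_T\ge6$, then $\gamma+\frac1{\sqrt2}\le(\frac\gamma2+1-\frac1{\sqrt2})\sqrt{\Lambda_T}$, so~\eqref{eq:sharp} implies~\eqref{eq:source}.

If $\Lambda_T<6$, the norm bounds suffice. The ratio $T/\Lambda_T$ is the increasing function $(e^u-1)/u$ evaluated at $u=\Lambda_T/d<6/d$. It is below $7$ for $d\ge2$ and below $70$ for $d=1$, so $T\le1.4\,\kappa\Lambda_T$. Our initial assumption gives $\beta_T^2\ge2R^2\log(1/\delta)\ge2\kappa L^2$. Hence
\[
\Reg_{i,T}-T\Delta^\top x_i^*
=\sum_{t\le T}\big(\theta_\cc^{*\top}x_i^*-\theta_i^{*\top}x_t\big)
\le2LT\le\sqrt{2.8}\,\beta_T\sqrt{T\Lambda_T}\le\mu\nu_T ,
\]
because $\sqrt{2.8}<1+1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
Work on the event of Lemma~\ref{lem:single} for the averaged agent.

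(i) We have
\[
r_{i,t}=\theta_\cc^{*\top}(x_i^*-x_t)+(\theta_i^*-\theta_\cc^*)^\top(x_i^*-x_t)
\le r_{\cc,t}+\frac2m\sum_k\|\theta_i^*-\theta_k^*\|,
\]
and $r_{\cc,t}\le2\alpha_{t-1}\|x_t\|_{A_t^{-1}}$ by the lemma and~\eqref{eq:ratio}.

(ii) Average~\eqref{eq:identity} with its counterpart for $j$, in which $\Delta$ changes sign. The last sums cancel, so the mean regret is at most $\Reg_{\cc,T}+\frac T2\Delta^\top(x_i^*-x_j^*)$. Finally, $\Reg_{\cc,T}\le\frac{1+\rho_2}{2\sqrt2}\nu_T\le\frac{\rho_2}{\sqrt2}\nu_T$.
\end{proof}

\section{Appendix: Limits of the printed statements}
\label{app:limits}

This appendix is not used in the proofs above.

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\X$ consist of the canonical basis vectors and their negatives, and let the noise be zero. The first arm $x_1$ does not depend on the parameters. Choose $\theta_i^*=-Lx_1$ and $\theta_j^*=0$. Then $\Reg_{i,1}=2L$, the bias term equals $L/2$, $\det A_1=2$ and $H_1=L/\sqrt2$.

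Since $\delta\le2^{-d}$, we have $\rho_2^2\le3/2$ and $\beta_1^2\le3R^2\log(1/\delta)$, so $L\ge2(1+\gamma)\beta_1$. Thus $H_1>\gamma\beta_1$ and $T_s=1$. As $\Lambda_1\le1$, we also have $\mu\nu_1\le(2+\gamma/2)\beta_1\le L$. The right side of~\eqref{eq:source} is therefore at most $3L/2<2L$.
\end{proof}

\paragraph{Adding $L$ to the radius}
Replacing $\beta$ by $\beta+L$ throughout does not rescue the printed constants at level $1-\delta$. In the same example, take $d=1$, let $R\to0$, and then let $\gamma,\delta\to0$. We still have $T_s=1$, while $\mu\nu_1$ tends to $(1+1/\sqrt2)\sqrt{\log2}\,L<1.43L$. Inequality~\eqref{eq:source} would require $\mu\nu_1\ge1.5L$.

\paragraph{Clustered agents}
At $T=1$, the bound of the source for $N$ clustered agents is a term of order $\sqrt{\log(1/\delta)}$ plus a fixed positive multiple of
\[
\frac1\delta\left\lceil N\sqrt{\det A_1}\,\exp\Big(-\tfrac12\big(\Delta^{\min}_{A_1}-\gamma\beta_1\big)^2\Big)-N_i\right\rceil .
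\]
Here $N_i$ is the size of the cluster of agent $i$, and $\Delta^{\min}_{A_1}$ is the smallest parameter gap in the norm $\|\cdot\|_{A_1}$. Fix an instance with $N_i\ge2$ and let $\delta\to0$. The exponential tends to $0$, so the ceiling is eventually at most $-1$. The bound then tends to $-\infty$, whereas regret is nonnegative.

\end{document}
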